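# Entropy Alone Controls Bandits over Convex Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

General regret bounds for bandits combine the metric entropy of the reward class with a second parameter that measures the cost of exploration. We determine when convexity of the class makes the second parameter unnecessary. For convex classes with sup-norm entropy $O(\varepsilon^{-\rho})$, the worst-case minimax regret is $\tilde\Theta(T^{(1+2\rho)/(2+2\rho)})$ if $\rho\le1/2$, $\tilde\Theta(T^{1/(2-\rho)})$ if $1/2\le\rho<1$, and $\Theta(T/(\log T)^{1/\rho})$ if $\rho\ge1$. Without convexity, the last rate holds for every $\rho$. For $\rho<1$ we also give an explicit algorithm that retrains rarely and has polynomially sublinear regret against adversarial contexts. Its analysis extends the determinant-doubling argument of batched neural bandits to classes that have no kernel.

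## 1 Introduction

In a structured bandit problem, a learner chooses actions for $T$ rounds and observes noisy values of an unknown function from a known class $\mathcal F$. Small metric entropy makes that function easy to estimate from supplied data, but does not make a good action easy to find. The $n$ functions that each reward one of $n$ actions have entropy $\log n$ and require about $n$ trials. General bounds therefore use a second parameter, such as the eluder dimension (Russo and Van Roy, 2013) or the decision-estimation coefficient (Foster et al., 2021), which must be bounded separately for each class.

For wide neural networks, a determinant does this job. Gu et al. (2021) retrain only when the determinant of a gradient covariance matrix has grown by a fixed factor. The final log-determinant then limits both the regret and the number of updates. Their argument needs the network to stay close to its tangent kernel. Infinitely wide two-layer networks with bounded variation norm, whose features may move freely, are not a Hilbert ball. They are, however, a convex set of functions (Bach, 2017), as are kernel balls, smoothness classes and mixtures of experts.

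This raises a basic question: *for a convex reward class, how much regret does entropy alone permit?* Convexity refers to the class, and its members may be arbitrary functions of the action. To our knowledge the question has remained open. We answer it as follows.

- We show that the determinant argument needs no kernel in advance. The functions that trigger retraining can serve as features, and convexity bounds their log-determinant by entropy. For $\rho<1$ this gives the sharp eluder bound $O(\varepsilon^{-\rho/(1-\rho)})$ and a batched algorithm for adversarial contexts.
- We use volume ratios to split any such class into a low-rank part and a part of small Gaussian width. This gives the optimal regret exponent for a fixed action set.
- We prove matching lower bounds. The worst case changes at $\rho=1/2$, and every polynomial saving disappears at $\rho=1$.

**Notations.** Constants in $\lesssim$, $O$ and $\Omega$ depend only on the parameters $A,\rho$ of Assumption 5.1. Tildes hide powers of $\log T$. We write $\gamma$ for a standard Gaussian vector, $|\cdot|$ for the Euclidean norm and $\mathbb D$ for its unit ball. A symmetric convex body $P$ has norm $\|\cdot\|_P$. A bounded set $S$ has support function $s_S(u)=\sup_{v\in S}\langle u,v\rangle$ and Gaussian width $w(S)=\mathbb E\,s_S(\gamma)$.

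## 2 Related Work

**Batched Bandits.** Determinant doubling originates with Abbasi-Yadkori et al. (2011), and Gu et al. (2021) apply it to gradient features. Kong et al. (2021) and Xiong et al. (2023) obtain rare updates for general classes of bounded eluder-type dimension. Our trigger is of the same kind as theirs. The new point is that entropy bounds how often it fires.

**Bandits with General Function Classes.** Huang et al. (2021) relate eluder dimension to information gain in Hilbert spaces, and Li et al. (2022) compare it with notions of rank. Chen et al. (2024) characterize convex model classes up to polynomial factors, in terms that include the decision-estimation coefficient. Our minimax proof uses the information-theoretic analysis of Russo and Van Roy (2016), with quantization as in Dong and Van Roy (2018) and minimax duality as in Bubeck et al. (2015). Gouverneur et al. (2024) chain such bounds over accuracies. We chain over dimensions at a single accuracy.

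**Entropy and Convex Geometry.** The singular-value estimate in Lemma 6.1 is an elementary form of an inequality of Carl (1981). The closest approximation result is that of Ullrich (2025): a convex class can be recovered from $n$ noiseless values with error about $n$ times its $n$th entropy number. Misspecified linear bandits amplify such an error by $\sqrt n$ (Lattimore et al., 2020), so that route gives nothing for $\rho\ge2/3$. Lemma 6.5 combines Pisier's K-convexity and lifting arguments (see Pisier, 1989). The passage from volumes to Gaussian widths draws on Milman and Pisier (1987) and Dadush et al. (2018).

## 3 Problem Setting

**Model.** Let $\mathcal X$ be a finite action set and $\mathcal F\subseteq[0,1]^{\mathcal X}$ a known closed class. None of our bounds depends on $|\mathcal X|$. In round $t$ the learner receives a nonempty menu $\mathcal X_t\subseteq\mathcal X$ and chooses $x_t\in\mathcal X_t$. *Changing menus* are chosen by an adversary who sees the past, which includes contextual bandits. A *fixed menu* means $\mathcal X_t=\mathcal X$.

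**Reward.** The reward $r_t\in[0,1]$ has conditional mean $f^*(x_t)$, for an unknown $f^*\in\mathcal F$.

**Goal.** For a known horizon $T\ge2$, the learner minimizes
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}f^*(x)-f^*(x_t)\Big).$$

**Batch Setting.** A batched learner chooses times $1=t_1<t_2<\cdots<t_B$ as it runs. It reads rewards and changes its policy only at these times.

Throughout, $K=\mathcal F-\mathcal F$ and $\|g\|_t^2=\sum_{s<t}g(x_s)^2$.

## 4 Algorithms

### 4.1 Changing Menus

Algorithm 1 is optimistic. It ends a batch once the new actions separate two functions that the old actions could not separate. This test uses no rewards.

> **Algorithm 1 (BatchConvexUCB).** Let $\eta=T^{-1/(2+\rho)}$. Take a smallest sup-norm $\eta$-net $\mathcal F_\eta\subseteq\mathcal F$, and set $\beta=12T\eta^2+16\log(2T|\mathcal F_\eta|)$ and $b=0$. For $t=1,\dots,T$:
>
> 1. If $t=1$, or some $g\in K$ has $\|g\|_{t_b}^2\le\beta$ and $\|g\|_t^2>4\beta$, start a batch:
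>    - Set $b\leftarrow b+1$ and $t_b\leftarrow t$, and read the outstanding rewards.
>    - Compute $f_b\in\arg\min_{f\in\mathcal F_\eta}\sum_{s<t}(f(x_s)-r_s)^2$.
>    - Set $\mathcal C_b=\{f\in\mathcal F:\|f-f_b\|_{t_b}^2\le\beta/4\}$.
> 2. Play $x_t\in\arg\max_{x\in\mathcal X_t}\max_{f\in\mathcal C_b}f(x)$.

### 4.2 Fixed Menu

The second learner is fully sequential.

> **Algorithm 2.** Take a finite $T^{-2}$-net $\mathcal F_0\subseteq\mathcal F$. Consider the finite zero-sum game in which one player chooses a deterministic $T$-round policy, the other chooses $f\in\mathcal F_0$, and the loss is the regret under Bernoulli rewards with means $f$. Play an optimal mixed strategy of the first player, feeding it a fresh Bernoulli$(r_t)$ bit in round $t$.

Our results concern regret and the number of updates. We do not claim that either algorithm is computationally efficient.

## 5 Main Results

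Let $\mathcal N(\mathcal F,\varepsilon)$ be the least number of sup-norm balls of radius $\varepsilon$ that cover $\mathcal F$.

**Assumption 5.1.** The class $\mathcal F$ is convex, and $\log_2\mathcal N(\mathcal F,\varepsilon)\le(A/\varepsilon)^\rho$ for all $\varepsilon>0$, where $A,\rho>0$.

**Definition 5.2** (Russo and Van Roy, 2013). The eluder dimension $d_E(\varepsilon)$ is the largest $n$ for which there are $\varepsilon'\ge\varepsilon$, actions $x_1,\dots,x_n$ and functions $g_1,\dots,g_n\in K$ with $\|g_i\|_i\le\varepsilon'<g_i(x_i)$ for all $i$.

**Theorem 5.3.** Suppose Assumption 5.1 holds with $\rho<1$. Then $d_E(\varepsilon)\lesssim\varepsilon^{-\rho/(1-\rho)}$. For changing menus, Algorithm 1 satisfies
$$R_T\lesssim T^{\,1-\frac{2(1-\rho)}{4-\rho^2}},$$
and every run uses $B\lesssim T^{2\rho/(4-\rho^2)}$ batches.

For the next theorem, let $\mathfrak R_T(\rho)$ be the supremum of the fixed-menu minimax regret $\inf_{\rm learner}\sup_{f^*,\,\rm rewards}R_T$ over all $(\mathcal X,\mathcal F)$ satisfying Assumption 5.1 with the given $A$ and $\rho$.

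**Theorem 5.4.** For every $A>0$,
$$\mathfrak R_T(\rho)=\begin{cases}\tilde\Theta\big(T^{\frac{1+2\rho}{2+2\rho}}\big),&0<\rho\le1/2,\\[2pt] \tilde\Theta\big(T^{\frac1{2-\rho}}\big),&1/2\le\rho<1,\\[2pt] \Theta\big(T/(\log T)^{1/\rho}\big),&\rho\ge1.\end{cases}$$
Algorithm 2 attains the first two upper bounds. The lower bounds lose no logarithmic factor.

**Remark 5.5.** Convexity is essential. If it is dropped from Assumption 5.1, the rate is $\Theta(T/(\log T)^{1/\rho})$ for every $\rho>0$. The eluder exponent in Theorem 5.3 is also sharp. Both claims are proved in Section 6.3.

**Remark 5.6.** A fixed menu is a special case of changing menus, so in both models regret $T^{1-\Omega(1)}$ can be guaranteed exactly when $\rho<1$. We determine the exact exponent only for a fixed menu. The rates are worst cases over classes, and a particular class may be easier.

## 6 Proof of the Main Results

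Set $\alpha=1/\rho$ and $\delta_j=4A(2/j)^\alpha$. The set $K$ is convex and symmetric. Covering $\mathcal F$ by $2^{j/2}$ balls and taking differences shows that, for each integer $j\ge1$,
$$K\text{ is a union of at most }2^j\text{ sets of sup-norm diameter at most }\delta_j.\tag{1}$$
In Sections 6.1 and 6.2 we assume $\rho<1$, so $\alpha>1$.

### 6.1 Proof of Theorem 5.3

The first lemma is the determinant argument, with features chosen after the run.

**Lemma 6.1.** Fix actions $x_1,\dots,x_n$, times $1\le s_1<\dots<s_{M+1}\le n+1$ and $\lambda>0$. Suppose $g_1,\dots,g_M\in K$ satisfy
$$\|g_b\|_{s_b}^2\le\lambda,\qquad\|g_b\|_{s_{b+1}}^2-\|g_b\|_{s_b}^2\ge\lambda.$$
Then $M\lesssim(n/\lambda)^{\rho/(2-\rho)}$.

*Proof.* Define
$$\phi(x)=(g_1(x),\dots,g_M(x))^\top,\qquad Z_b=\lambda I+\sum_{s<s_b}\phi(x_s)\phi(x_s)^\top.$$
The $b$th diagonal entry of $Z_b$ is at most $2\lambda$, and that of $Z_{b+1}$ is larger by at least $\lambda$. If $Z'\succeq Z\succ0$, then $u^\top Z'u/u^\top Zu\le\det Z'/\det Z$, since all eigenvalues of $Z^{-1/2}Z'Z^{-1/2}$ are at least one. Hence $\det Z_{b+1}\ge\frac32\det Z_b$, and
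$$M\log\tfrac32\le\sum_j\log(1+\sigma_j^2/\lambda),\tag{2}$$
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of the $n\times M$ matrix $\Phi$ with rows $\phi(x_s)^\top$.

For $|u|\le1$, convexity and symmetry give $M^{-1/2}\sum_bu_bg_b\in K$. By (1), the ellipsoid $M^{-1/2}\Phi\mathbb D$ is covered by $2^j$ sets of Euclidean diameter at most $\sqrt n\,\delta_j$. It also contains a $j$-dimensional ball of radius $\sigma_j/\sqrt M$. Comparing $j$-dimensional volumes gives $\sigma_j\le2\sqrt{nM}\,\delta_j$. Substituting in (2),
$$M\lesssim\int_0^\infty\log\Big(1+\frac{CnM}{\lambda u^{2\alpha}}\Big)\,du\lesssim\Big(\frac{nM}\lambda\Big)^{\rho/2}.$$
Rearranging proves the lemma. ∎

The next two lemmas are standard.

**Lemma 6.2.** With probability at least $1-1/T$, $f^*\in\mathcal C_b$ for every $b$.

*Proof.* Let $\xi_s=r_s-f^*(x_s)$ and $\ell=\log(2T|\mathcal F_\eta|)$. Hoeffding's lemma, Ville's inequality and a union bound show that, with the stated probability,
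$$\Big|2\sum_{s<t}\xi_su(x_s)\Big|\le\tfrac12\|u\|_t^2+\ell\quad\text{for all }t\text{ and }u\in\mathcal F_\eta-f^*.$$
The squared loss of $f^*+u$ minus that of $f^*$ then lies between $\frac12\|u\|_t^2-\ell$ and $\frac32\|u\|_t^2+\ell$. Comparing $f_b$ with the net point nearest $f^*$ gives $\|f_b-f^*\|_{t_b}^2\le3T\eta^2+4\ell=\beta/4$. ∎

**Lemma 6.3** (Russo and Van Roy, 2013). If $g_t\in K$ and $\|g_t\|_t^2\le4\beta$ for all $t$, then $g_t(x_t)>\varepsilon$ in at most $(4\beta/\varepsilon^2+1)d_E(\varepsilon)$ rounds.

*Proof.* Take $\lfloor4\beta/\varepsilon^2\rfloor+1$ empty lists. Append each such round $t$, in order, to a list on which $\sum_sg_t(x_s)^2\le\varepsilon^2$. One exists by the pigeonhole principle. Each list satisfies Definition 5.2, so its length is at most $d_E(\varepsilon)$. ∎

*Proof of Theorem 5.3.* Apply Lemma 6.1 to an eluder sequence, with $M=n$, $s_b=b$ and $\lambda=\varepsilon'^2$. This gives $n\lesssim(n/\varepsilon^2)^{\rho/(2-\rho)}$, that is, $n\lesssim\varepsilon^{-\rho/(1-\rho)}$.

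Next apply it to the functions that trigger new batches, with $n=T$ and $\lambda=\beta$. Since $\beta\asymp T^{\rho/(2+\rho)}$,
$$B-1\lesssim(T/\beta)^{\rho/(2-\rho)}\asymp T^{2\rho/(4-\rho^2)}.$$

Finally, work on the event of Lemma 6.2. For $t$ in batch $b$, let $\tilde f_t\in\mathcal C_b$ attain the optimistic value, and put $g_t=\tilde f_t-f^*$. The regret of round $t$ is at most $g_t(x_t)\le1$, and $\|g_t\|_{t_b}^2\le\beta$. The batch has not ended, so $\|g_t\|_t^2\le4\beta$. Lemma 6.3 bounds the total regret, for any $\varepsilon\in(0,1]$, by
$$T\varepsilon+\int_\varepsilon^1\Big(\frac{4\beta}{u^2}+1\Big)d_E(u)\,du\lesssim T\varepsilon+\beta\varepsilon^{-1/(1-\rho)}.$$
Take $\varepsilon=T^{-2(1-\rho)/(4-\rho^2)}$. The complementary event contributes at most one. ∎

### 6.2 Proof of Theorem 5.4: Upper Bounds for $\rho<1$

We use the following classical facts (see Pisier, 1989; Artstein-Avidan et al., 2015).

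**Lemma 6.4.**

(a) *Rogers–Shephard and Brunn.* Let $P$ be a symmetric convex body of dimension $k+j$, let $V$ be a $k$-dimensional subspace, and let $\pi$ be the quotient map by $V$. For compatible Lebesgue measures,
$$\binom{k+j}{j}^{-1}\le\frac{\operatorname{vol}P}{\operatorname{vol}(P\cap V)\operatorname{vol}(\pi P)}\le1.$$

(b) *Jensen and Urysohn.* For a symmetric convex body $P\subset\mathbb R^j$,
$$\frac{\sqrt j}{\mathbb E\|\gamma\|_P}\lesssim\Big(\frac{\operatorname{vol}P}{\operatorname{vol}\mathbb D}\Big)^{1/j}\lesssim\frac{w(P)}{\sqrt j}.$$

(c) *Sudakov.* A bounded set $S$ can be partitioned into at most $\exp(Cw(S)^2/s^2)$ cells of Euclidean diameter at most $s$.

(d) *John.* Every $j$-dimensional norm is within a factor $\sqrt j$ of a Euclidean norm.

(e) For a centered Gaussian vector $\zeta$ and any norm, $(\mathbb E\|\zeta\|^2)^{1/2}\lesssim\mathbb E\|\zeta\|$. Moreover, $\mathbb E\|\zeta\|$ is monotone in the covariance of $\zeta$.

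For a vector-valued function $z(\gamma)$, write $Rz=\mathbb E[z\gamma^\top]\gamma$ for its linear part and $\|z\|_{L^2}=(\mathbb E\|z\|^2)^{1/2}$.

**Lemma 6.5** (after Pisier). Let $z$ be square integrable, with values in a finite-dimensional normed space. Suppose $z-Rz$ takes values in a subspace on which the norm is within a factor $D\ge1$ of a Euclidean norm. Then $\|Rz\|_{L^2}\lesssim\log(2D)\|z\|_{L^2}$.

*Proof.* Bernstein's inequality gives $|p'(0)|\le2k\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $k$. By Hahn–Banach, there is a signed measure $\mu$ on $[-1/2,1/2]$ of total variation at most $2k$ with $\int t^l\,d\mu=\mathbf 1\{l=1\}$ for $0\le l\le k$. Its higher moments are at most $k2^{-k}$ in absolute value.

The operator $O_tz(\gamma)=\mathbb E_{\gamma'}z(t\gamma+\sqrt{1-t^2}\gamma')$ is an $L^2$ contraction for every norm. It multiplies the Hermite component of degree $l$ by $t^l$. Put $\Pi=\int O_t\,d\mu(t)$ and $v=z-Rz$, so that $Rz=\Pi z-\Pi v$. Since $v$ has no component of degree one, Parseval's identity in the Euclidean norm gives $\|\Pi v\|_{L^2}\le Dk2^{-k}\|v\|_{L^2}$. Therefore
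$$\|Rz\|_{L^2}\le2k\|z\|_{L^2}+Dk2^{-k}\big(\|z\|_{L^2}+\|Rz\|_{L^2}\big).$$
Choose $k\asymp\log(2D)$ with $Dk2^{-k}\le1/2$. ∎

The next lemma takes the place of linearization by a tangent kernel.

**Lemma 6.6.** Let $X=\operatorname{span}K$. For each integer $m\ge1$ there are a subspace $V\subseteq X$ of dimension at most $m$, a linear map $\theta:X\to\mathbb R^n$ for some $n$, and a map $y:\mathcal X\to\mathbb R^n$, such that
$$g-\langle\theta(g),y(\cdot)\rangle\in V\quad\text{for all }g\in X,$$
$$w(\theta(K))+w(y(\mathcal X))\lesssim m^{(1-\alpha)/2}\log^3(2m).$$

*Proof.* Let $Q$ be the sup-norm unit ball of $X$. For symmetric bodies $P,P'$ and a subspace $W$, put
$$\operatorname{vr}(P,P';W)=\frac{\operatorname{vol}(P\cap W)}{\operatorname{vol}(P'\cap W)},$$
with value one if $W=\{0\}$. For two ellipsoids this is the square root of a determinant ratio. By (1), $K+\delta_jQ$ is a union of at most $2^j$ sets of diameter at most $3\delta_j$. Thus
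$$\operatorname{vr}(K+\delta_jQ,Q;W)\le2^j(3\delta_j)^{\dim W}.\tag{3}$$
The same bound holds in every quotient of $X$, because quotient maps do not increase diameters.

*Step 1: the doubling rule.* Define $\Psi(V)=\operatorname{vr}(K+\delta_mQ,\,6\delta_mQ;\,V)$. Start from $V=\{0\}$. While some subspace $V'\supset V$ has $\Psi(V')>2\Psi(V)$, replace $V$ by $V'$. Each replacement raises the dimension, so the procedure stops. By (3), $1\le\Psi(V)\le2^{m-\dim V}$, and so $\dim V\le m$.

If $V=X$, take $\theta=0$ and $y=0$. Otherwise let $\pi:X\to X/V$ be the quotient map, and put $\bar K=\pi K$ and $\bar Q=\pi Q$. Let $W\subseteq X/V$ have dimension $j$. Apply Lemma 6.4(a) to the numerator and denominator of $\Psi(\pi^{-1}W)$. The stopping condition gives
$$2\Psi(V)\ge\Psi(\pi^{-1}W)\ge\binom{m+j}{j}^{-1}\Psi(V)\operatorname{vr}(\bar K+\delta_m\bar Q,\,6\delta_m\bar Q;\,W).$$
Use this for $j\le m$, where $\binom{m+j}j\le(2em/j)^j$, and use (3) for $j>m$. With $\tau_j=\delta_{\max(j,m)}$ we obtain
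$$\operatorname{vr}(\bar K+\tau_j\bar Q,\bar Q;W)^{1/j}\lesssim v_j:=\begin{cases}m^{1-\alpha}/j,&j\le m,\\ j^{-\alpha},&j>m.\end{cases}\tag{4}$$

*Step 2: a choice of coordinates.* Identify $X/V$ with $\mathbb R^n$, and minimize
$$\mathbb E\|\Lambda\gamma\|_{\bar Q}+\mathbb E\,s_{\bar K}(\Lambda^{-\top}\gamma)$$
over invertible $\Lambda$. The objective diverges when $\|\Lambda\|$ or $\|\Lambda^{-1}\|$ does, so the minimum is attained. Change coordinates so that it is attained at $I$.

Both integrands are Lipschitz in $\gamma$, so the gradients $a(\gamma)=\nabla s_{\bar K}(\gamma)$ and $b(\gamma)=\nabla\|\gamma\|_{\bar Q}$ exist almost everywhere. They satisfy $a\in\bar K$ and $s_{\bar Q}(b)\le1$. Stationarity at $I$ gives $\mathbb E[b\gamma^\top]=\mathbb E[a\gamma^\top]^\top$.

The matrices $\mathbb E[a\gamma^\top]$ and $\mathbb E[b\gamma^\top]$ are the Hessians at zero of the convex functions $u\mapsto\mathbb E\,s_{\bar K}(u+\gamma)$ and $u\mapsto\mathbb E\|u+\gamma\|_{\bar Q}$. They therefore equal a single symmetric matrix $\Sigma\succeq0$. By Euler's identity,
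$$L:=\operatorname{tr}\Sigma=w(\bar K)=\mathbb E\|\gamma\|_{\bar Q}.$$
Since $\mathbb E|\langle u,\gamma\rangle|\ge|u|/2$, we also have $\bar K\subseteq2L\mathbb D$ and, by polarity, $\mathbb D\subseteq2L\bar Q$.

*Step 3: bounding $L$.* Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $\Sigma$. Fix $j$ with $c_j>0$. Let $W$ be spanned by the first $j$ eigenvectors, and let $P_W$ be the orthogonal projection onto it. Set
$$\tilde K=\bar K+\frac{\tau_j}{2L}\mathbb D\subseteq\bar K+\tau_j\bar Q.$$
The norm of $\tilde K$ is within a factor $1+4L^2/\tau_j$ of a Euclidean norm. Apply Lemma 6.5 to $a$ in this norm. Apply it also to $P_Wb$ in the $j$-dimensional norm $s_{\bar Q\cap W}$, using Lemma 6.4(d).

Both functions have norm at most one, and their linear parts are $\Sigma\gamma$ and $P_W\Sigma\gamma$. The covariances of these parts dominate $c_j^2P_W$, so Lemma 6.4(e) gives
$$c_j\,\mathbb E\|P_W\gamma\|_{\tilde K}\lesssim\log(2+L^2/\tau_j),\qquad c_j\,w(\bar Q\cap W)\lesssim\log(2j).$$
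By (4) and Lemma 6.4(b),
$$v_j\gtrsim\operatorname{vr}(\tilde K,\bar Q;W)^{1/j}\gtrsim\frac{j\,c_j^2}{\log(2+L^2/\tau_j)\log(2j)}.$$
Consequently $c_j\lesssim\log(2+L)\log(2\max(j,m))\sqrt{v_j/j}$. Summing over $j$, and using $\alpha>1$ for the terms with $j>m$,
$$L\lesssim\log(2+L)\,m^{(1-\alpha)/2}\log^2(2m).$$
The factor involving $m$ is bounded, so $L\lesssim1$. Substituting this back gives $L\lesssim m^{(1-\alpha)/2}\log^2(2m)$.

*Step 4: lifting.* Choose a measurable $z(\gamma)\in X$ with $\pi z(\gamma)=\gamma$ and $\|z(\gamma)\|_\infty=\|\gamma\|_{\bar Q}$. Write $Rz=\Gamma\gamma$, where $\Gamma:\mathbb R^n\to X$ is linear. Then $\pi\Gamma=I$, so $z-Rz$ takes values in $V$. Lemma 6.5 and Lemma 6.4(d),(e) yield
$$\mathbb E\|\Gamma\gamma\|_\infty\lesssim L\log(2m).$$
Set $\theta=\pi$, and define $y$ by $(\Gamma u)(x)=\langle u,y(x)\rangle$. Then $g-\Gamma\pi g\in V$, $w(\theta(K))=L$ and $w(y(\mathcal X))\le\mathbb E\|\Gamma\gamma\|_\infty$. ∎

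*Proof of the upper bounds.* Replacing $f^*$ by its nearest point of $\mathcal F_0$ changes the law of the actions and bits by at most $1/T$ in total variation, and the regret by $O(1)$. By von Neumann's minimax theorem, it suffices to bound the Bayesian regret of some policy for each prior on $\mathcal F_0$, with Bernoulli rewards.

Let $f$ be drawn from the prior, and fix a maximizer $x^*(f)$ for each $f$. We use Thompson sampling, which plays $x^*(f')$ for an independent posterior sample $f'$.

*Labels.* Set
$$\kappa=\max\Big\{2\rho,\frac\rho{1-\rho}\Big\},\qquad h=T^{-1/(2+\kappa)},\qquad m_k=2^k\lceil h^{-\rho}\rceil.$$
Partition $\mathcal F$ into $\exp(O(h^{-\rho}))$ cells of sup-norm diameter at most $h$, and let $Y_0$ be the cell containing $f$.

For $k\ge1$, take $V_k,\theta_k,y_k$ from Lemma 6.6 with $m=m_k$. Use Lemma 6.4(c) to partition $\theta_k(K)$ and $y_k(\mathcal X)$ into cells of diameter at most $\sqrt h$. Fix $f^\circ\in\mathcal F$, and let $Y_k$ record the cells of both $\theta_k(f-f^\circ)$ and $y_k(x^*(f))$. The logarithm of the number of values of $Y_k$ is at most
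$$Cm_k^{1-\alpha}\log^6(2m_k)/h.$$
Let $J\ge1$ be the first index at which this quantity is below $\log2$. Then $Y_J$ is constant, $J\lesssim\log T$ and $m_J=\tilde O(h^{-1/(\alpha-1)})$.

Put $U_k=(Y_k,\dots,Y_J)$. Since $h^{-\rho}\asymp m_0^{1-\alpha}/h$, its Shannon entropy satisfies
$$H(U_k)=\tilde O(m_k^{1-\alpha}/h),\qquad0\le k\le J.\tag{5}$$

*One round.* Condition on the history before round $t$. Let $M_k=\mathbb E[f\mid U_k]$ and $D_k=M_k-M_{k+1}$, so that $M_J$ is the posterior mean. The action played is independent of $f$ and has the law of $x^*=x^*(f)$. The expected regret of the round is therefore
$$\mathbb E(f-M_J)(x^*)\le h+\sum_{k=0}^{J-1}\mathbb E\,D_k(x^*),\tag{6}$$
where we used $\|f-M_0\|_\infty\le h$.

Fix $k$, and write $D^f$ for the value of $D_k$ at $f$. Let $\mu_f$ be the conditional law of $x^*$ given $U_{k+1}=U_{k+1}(f)$, and write $g(\mu)=\int g\,d\mu$. Consider the operator on $L^2$ of the posterior with kernel
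$$G(f,f')=D^f(x^*(f'))-D^f(\mu_{f'}).$$
Since $\mathbb E[D_k\mid U_{k+1}]=0$, its trace is $\mathbb E\,G(f,f)=\mathbb E\,D_k(x^*)$. Subtracting a conditional mean does not increase a second moment, so
$$\|G\|_{\rm HS}^2\le\mathbb E\,D_k(x_t)^2\le\mathbb E(M_k-M_J)(x_t)^2\le\tfrac12I_{t,k}.$$
Here $I_{t,k}$ is the mutual information, given the history, between $U_k$ and the action and bit of round $t$. The second inequality is orthogonality of martingale differences, and the third is Pinsker's inequality.

By Lemma 6.6, $D^f=v^f+\langle\vartheta^f,y_{k+1}(\cdot)\rangle$ with $v^f\in V_{k+1}$. The vector $\vartheta^f$ is the difference of the conditional means of $\theta_{k+1}(f-f^\circ)$ given $U_k$ and given $U_{k+1}$. Accordingly $G=G_1+G_2$, where $G_1$ has rank at most $m_{k+1}$ and
$$G_2(f,f')=\big\langle\vartheta^f,\;y_{k+1}(x^*(f'))-y_{k+1}(\mu_{f'})\big\rangle.$$
Each vector in this inner product is a difference of two points in the convex hull of one cell, so its length is at most $\sqrt h$. Thus $G_2$ is a product of two operators of Hilbert–Schmidt norm at most $\sqrt h$, and its nuclear norm is at most $h$.

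Let $P$ project orthogonally onto the range of $G_1$. Then
$$\mathbb E\,D_k(x^*)=\operatorname{tr}(PG)+\operatorname{tr}((I-P)G_2)\le\sqrt{m_{k+1}I_{t,k}/2}+h.\tag{7}$$
Because the remainder is controlled in nuclear norm, the error $h$ is not multiplied by $\sqrt{m_{k+1}}$.

*Summation.* The chain rule gives $\sum_t\mathbb E\,I_{t,k}\le H(U_k)$. By (5)–(7) and Cauchy–Schwarz, the Bayesian regret is at most
$$(J+1)hT+\sum_{k<J}\sqrt{Tm_{k+1}H(U_k)}=\tilde O\Big(hT+\sqrt{T\max_{k\le J}m_k^{2-\alpha}/h}\Big).$$
If $\alpha\ge2$, the maximum is attained at $k=0$ and is $O(h^{-2\rho})$. If $\alpha\le2$, it is attained at $k=J$ and is $\tilde O(h^{-\rho/(1-\rho)})$. In both cases the regret is
$$\tilde O\big(hT+\sqrt{Th^{-\kappa}}\big)=\tilde O\big(T^{(1+\kappa)/(2+\kappa)}\big),$$
which is the claimed rate. ∎

### 6.3 Proof of Theorem 5.4: Remaining Bounds

**Upper bound for $\rho\ge1$.** Cover $\mathcal F$ by at most $\sqrt T$ balls of radius $\varepsilon=A(2/\log_2T)^{1/\rho}$, and keep one maximizer of each center. One of these actions is $2\varepsilon$-optimal. Running UCB on them gives regret $2\varepsilon T+\tilde O(T^{3/4})$. This argument works for every $\rho>0$ and does not use convexity.

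The lower bounds use Bernoulli rewards. Below, $c>0$ is a sufficiently small constant, and in particular $h\le1/4$.

**The simplex.** Let $\mathcal X=\{1,\dots,n\}$ with $n\ge2$, and let
$$\mathcal F=\{\tfrac12+hp:\ p\text{ a probability vector}\}.$$
Let $\mathbb P_i$ be the law of the interaction when $p=e_i$, and $\mathbb P_0$ its law when all means are $1/2$. If $T_i$ counts the plays of action $i$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4h^2\,\mathbb E_0T_i$. By Pinsker's and Jensen's inequalities,
$$\frac1n\sum_i\mathbb E_iT_i\le\frac Tn+T\sqrt{2h^2T/n}.$$
The minimax regret is therefore at least $hT/4$ whenever $h^2T\le n/32$.

Rounding $hp$ down to multiples of $\varepsilon$ shows that $\mathcal N(\mathcal F,\varepsilon)\le\binom{n+k}k$, where $k=\lfloor h/\varepsilon\rfloor$.

- For $\rho<1$, we have $\log\binom{n+k}k\lesssim n^{1-\rho}k^\rho$. Indeed, the left side is at most $k\log(2en/k)$ when $1\le k\le n$, and at most $n\log(2ek/n)$ when $k\ge n$. Take $n=\lceil T^{\rho/(2-\rho)}\rceil+1$ and $h=c\sqrt{n/T}$. Then $n^{1-\rho}h^\rho\le3c^\rho$, so Assumption 5.1 holds. The regret is $\Omega(T^{1/(2-\rho)})$.
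- For $\rho\ge1$, we have $\log\binom{n+k}k\le k\log(n+1)\le(h/\varepsilon)^\rho\log(n+1)$. Take $n=T$ and $h=c(\log T)^{-1/\rho}$. Assumption 5.1 holds, and the regret is $\Omega(T/(\log T)^{1/\rho})$.

**The cube.** For $\rho<1$, let $\mathcal X=\{\pm1\}^n$ and
$$\mathcal F=\Big\{x\mapsto\tfrac12+\tfrac hn\langle u,x\rangle:\ u\in[-1,1]^n\Big\}.$$
A grid on $u$ gives $\log\mathcal N(\mathcal F,\varepsilon)\le n\log\lceil h/\varepsilon\rceil\lesssim n(h/\varepsilon)^\rho$. Take $n=\lceil T^{\rho/(2+2\rho)}\rceil$ and $h=cn/\sqrt T$. Then $nh^\rho\le4c^\rho$, so Assumption 5.1 holds.

Draw $u$ uniformly from $\{\pm1\}^n$. Flipping one coordinate changes every mean by $2h/n$. The two laws of the interaction thus have divergence $O(Th^2/n^2)=O(c^2)$, and total variation distance at most $1/2$. In every round, each coordinate of $x_t$ therefore disagrees with $u$ with probability at least $1/4$. Each disagreement costs $2h/n$, so the regret is at least $hT/2=\Omega(T^{(1+2\rho)/(2+2\rho)})$. This completes the proof of Theorem 5.4. ∎

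*Proof of Remark 5.5.* Keep only the vertices of the simplex, with $n=T$ and $h=c(\log T)^{-1/\rho}$. The entropy is at most $\log_2T$ for $\varepsilon<h$ and zero otherwise. The entropy condition thus holds for any $\rho>0$, and the lower bound $hT/4$ is unchanged. The covering argument above matches it.

For the eluder bound, take the full simplex with $n=\lfloor ch^{-\rho/(1-\rho)}\rfloor$ and $h$ small. It satisfies Assumption 5.1. The actions $i<n$ and the functions $g_i=h(e_i-e_n)$ show that $d_E(h/2)\ge n-1$. ∎

## 7 Conclusions

For convex reward classes, entropy alone guarantees polynomially sublinear regret exactly when its exponent is below one. For a fixed action set we determined the worst-case rate at every exponent, up to logarithmic factors. The proof for changing menus counts constant-factor increases of a determinant, as in batched neural bandits, with convexity replacing the tangent kernel. The exact exponent for changing menus, and the fewest batches that attain the minimax rate, remain open.
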